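# Task Gradients Give an Exponential Speedup for Convex Multi-task Learning under an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as Conflict-Averse Gradient descent (CAGrad) rest on the premise that individual task gradients help even when the only goal is to minimize the average loss. We prove this premise for convex Lipschitz tasks whose normalized losses satisfy a Hoffman error bound with constant $\kappa$. All convex piecewise linear losses satisfy such a bound.

Given exact losses, exact task gradients and the problem constants, a randomized algorithm minimizes the average of $K$ tasks to normalized accuracy $\varepsilon$ in $O(K^2\kappa^2\log^2(K/\varepsilon))$ queries. The tasks may have arbitrary scales and need not share a minimizer. In contrast, in high dimension, every randomized method that differentiates only one fixed weighted sum of the losses needs $\Omega(1/\varepsilon^2)$ queries. This holds for two tasks and constant $\kappa$, even if the method sees each loss value. The separation persists for smooth losses that satisfy the bound up to a small tolerance.

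CAGrad itself, with a small radius and geometrically decaying steps, needs only $O(\log(1/\varepsilon))$ iterations when $\kappa$ is constant and one of two tasks dominates. At equal scales it can be as slow as gradient descent.

## 1 Introduction

In multi-task learning (MTL), one parameter vector is trained on several losses, and the usual objective is their average. The direct approach, called scalarization, gives a fixed weighted sum of the losses to a single-task optimizer.

Scalarization can stall when the task gradients conflict, either because one is much larger than the others or because they point in opposing directions [2]. Gradient manipulation methods respond by computing the task gradients separately and recombining them. Among these, CAGrad, due to Liu et al. [1], is designed to keep the average loss as its objective. It therefore raises a precise question: *can task gradients make the same objective fundamentally easier to minimize?*

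The analysis in [1] does not answer this question, since its bound is best when CAGrad reduces to gradient descent. Later experiments found that well-tuned scalarization often matches gradient manipulation [5, 6]. The closest provable advantages require tasks that share a minimizer or act on orthogonal subspaces [8, 9, 10].

We show that the answer is yes, by an exponential margin, for convex Lipschitz tasks that satisfy a Hoffman error bound after normalization. The task gradients let an algorithm exploit this bound. The average gradient does not: in high dimension, the average of two such tasks is as hard as an arbitrary convex Lipschitz function.

The table gives the worst-case number of queries for two tasks, a constant error bound and a sufficiently small positive tolerance (Definition 1). Here $N$ is the inverse of the normalized accuracy.

| Method | One task dominates | Equal scales |
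|---|---|---|
| Best method using the average gradient | $\Theta(N^2)$ | $\Theta(N^2)$ |
| CAGrad | $O(\log N)$, with suitable radius and steps | $\Omega(N^2)$, with any radius and steps |
| Target Search (Section 3.1) | $O(\log^2 N)$ | $O(\log^2 N)$ |

Either kind of conflict can therefore defeat the average gradient. CAGrad overcomes the first kind for two tasks. Our algorithm, Target Search, overcomes both kinds for any number of tasks.

## 2 Background

We first describe the problem and the query model, and then the guarantee known for CAGrad.

### 2.1 Multi-task Learning under an Error Bound

Let $L_1,\dots,L_K:\mathbb R^m\to\mathbb R$ be convex, with $L_i$ being $G_i$-Lipschitz. We call $G_i>0$ the *scale* of task $i$ and write

$$L_0=\frac1K\sum_{i=1}^K L_i,\qquad G=\frac1K\sum_{i=1}^K G_i,\qquad \ell_i=\frac{L_i}{G_i},\qquad \ell=(\ell_1,\dots,\ell_K).$$

We assume that $L_0$ has a minimizer $\theta^*$ within distance $R$ of the initial point $\theta_0$. A point is *$\varepsilon$-optimal* if $L_0(\theta)\le L_0(\theta^*)+\varepsilon$. The normalized accuracy is $\varepsilon/(GR)$.

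For a vector $b\in\mathbb R^K$ of target losses, define

$$S(b)=\{\theta:\ell_i(\theta)\le b_i\text{ for all }i\},\qquad M_b(\theta)=\max_i\,(\ell_i(\theta)-b_i)_+ .$$

**Definition 1 (Regular tasks).** Let $\kappa\ge1$ and $\rho\ge0$. The tasks are *$(\kappa,\rho)$-regular* if, whenever $S(b)\neq\emptyset$,

$$\operatorname{dist}\big(\theta,S(b+\rho\mathbf 1)\big)\le\kappa\,M_b(\theta)\qquad\text{for all }\theta. \tag{1}$$

In words, a point that nearly meets an attainable target is close to a point that meets it, up to the tolerance $\rho$. The condition does not change when tasks are rescaled, and it allows them to have different minimizers.

By Hoffman's theorem [12], convex piecewise linear losses are $(\kappa,0)$-regular. Examples are the hinge, absolute and quantile losses of a linear model. The constant depends only on the normalized slopes, although it can be large.

The tolerance admits smoothed losses:

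$$\ell\text{ is }(\kappa,0)\text{-regular and }\ell_i\le\tilde\ell_i\le\ell_i+\rho\text{ for all }i\quad\Longrightarrow\quad\tilde\ell\text{ is }(\kappa,\rho)\text{-regular}. \tag{2}$$

Indeed, $\tilde S(b)\subseteq S(b)\subseteq\tilde S(b+\rho\mathbf 1)$ and $M_b\le\tilde M_b$.

**Query Model.** Every method knows $G_i,R,\kappa,\rho$, and a query at $\theta$ returns all the values $L_i(\theta)$.

- A *task-gradient method* also receives a subgradient $g_i$ of each $L_i$.
- A *scalarized method with weights $w$* instead receives the subdifferential of $\sum_iw_iL_i$. The probability vector $w$ is fixed in advance.

Methods may be randomized, query arbitrary points and do unlimited computation. With uniform $w$, scalarized methods include gradient descent, Adam, quasi-Newton and bundle methods applied to $L_0$.

### 2.2 CAGrad and Its Known Guarantee

Let $g_0=\frac1K\sum_ig_i$. For a radius $c\in[0,1)$, CAGrad steps along $-d$, where $d$ solves

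$$\max_d\ \min_i\,\langle g_i,d\rangle\quad\text{s.t.}\quad\|d-g_0\|\le c\|g_0\|. \tag{3}$$

For smooth losses, Liu et al. [1] prove the usual stationarity bound of gradient descent, weakened by the factor $1/(1-c^2)$. Their proof uses only the constraint in (3), so it cannot show any benefit from the objective in (3).

## 3 Method

Section 3.1 presents the algorithm. Section 3.2 gives its guarantee and a new guarantee for CAGrad. Section 3.3 treats losses of least squares type.

### 3.1 Target Search

We allow any main objective $F(\theta)=\varphi(\ell(\theta))$, where the known function $\varphi$ is convex, nondecreasing in each coordinate, and 1-Lipschitz for $\|\cdot\|_\infty$. The choice $\varphi(b)=\sum_iG_ib_i/(KG)$ gives $F=L_0/G$.

The algorithm separates the choice of a trade-off from the work of reaching it. Define

$$h(b)=\varphi(b)+\inf_\theta M_b(\theta).$$

For all $\theta$ and $b$,

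$$F(\theta)\le\varphi\big(b+M_b(\theta)\mathbf 1\big)\le\varphi(b)+M_b(\theta), \tag{4}$$

with equality at $b=\ell(\theta)$. Hence $\inf h=\inf F$.

The inner problem over $\theta$ has high dimension, but it does not involve the scales and is well conditioned by (1). The outer problem over $b$ may be badly conditioned, but it has only $K$ variables.

> **Algorithm 1: Target Search**
>
> **Input:** accuracy $\nu\in(0,R]$ and failure probability $p\in(0,1)$. Set
> $$J=\lceil3K\ln(16R/\nu)\rceil,\qquad r=\frac{\nu}{16},\qquad\lambda=\frac{pr\nu}{24JKR},\qquad\delta=\frac{\lambda^2}{r}.$$
>
> **Subroutine Fit$(b)$.** Start with $\theta=\theta_0$ and $\Gamma=2R$. While $\Gamma>\delta$:
> 1. Take $\lceil16\kappa^2\rceil$ subgradient steps on $M_b$ from $\theta$, with step size $\Gamma/4$.
> 2. Replace $\theta$ by the queried point with the smallest $M_b$, and halve $\Gamma$.
>
> Return $\theta$ and $\tilde h(b)=\varphi(b)+M_b(\theta)$.
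>
> **Main loop.** Let $P_0=\ell(\theta_0)+[-R,R]^K$. For $k=0,\dots,J-1$:
> 1. Let $\bar b_k$ be the centroid of $P_k$. Draw $b_k$ uniformly from $\bar b_k+[-r,r]^K$.
> 2. Use Fit to compute $s_k\in\mathbb R^K$ with entries $\big(\tilde h(b_k+\lambda e_j)-\tilde h(b_k)\big)/\lambda$.
> 3. Set $P_{k+1}=\{b\in P_k:\langle s_k,b-\bar b_k\rangle\le0\}$. If $s_k=0$, cut with $e_1$ instead.
>
> **Output:** among the points returned by Fit, one with the smallest $F$.

**Remark.** A subgradient step on $M_b$ uses only the task that is furthest above its target. Each query therefore needs one backward pass. We count queries only, and not the centroid computations in $\mathbb R^K$.

### 3.2 Convergence Analysis

**Theorem 1 (Convergence of Target Search).** *Suppose that $F$ has a minimizer within distance $R$ of $\theta_0$, and that the tasks are $(\kappa,\rho)$-regular with*

$$\rho\le\frac\delta4=\frac{p^2\nu^3}{(192JKR)^2}.$$

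*With probability at least $1-p$, Algorithm 1 returns $\theta$ with $F(\theta)\le\min F+\nu$. It makes*

$$O\!\left(K^2\kappa^2\log^2\frac{2KR}{p\nu}\right)$$

*queries. For the average loss, taking $\nu=\varepsilon/G$ gives an $\varepsilon$-optimal point.*

The proof is in Appendix A.1. Given $\kappa$, the bound depends neither on the dimension nor on the ratios of the scales. It also covers main objectives other than the average, a direction left open in [1].

When one of two tasks dominates, the CAGrad direction already suffices.

**Theorem 2 (Linear convergence of CAGrad).** *Let two tasks be $(\kappa,\rho)$-regular with $G_1\ge2\kappa G_2$. Let $0<c\le1/(24\kappa)$ and $\gamma=c/(3\kappa)$. Run*

$$\theta_{t+1}=\theta_t-\gamma R\,(1-\gamma^2)^{t/2}\,\frac{d_t}{\|d_t\|},$$

*where $d_t$ is any solution of (3) at $\theta_t$, and stop if $d_t=0$. For every $\varepsilon\in(0,GR]$ with $\varepsilon\ge2G\rho$, some iterate $\theta_t$ with*

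$$t\le\left\lceil\frac{18\kappa^2}{c^2}\ln\frac{2GR}{\varepsilon}\right\rceil$$

*is $\varepsilon$-optimal.*

The proof is in Appendix A.2. The dominating task forms a steep valley. While the iterates bounce between its walls, (3) spends the whole budget $c\|g_0\|$ on the weak task. Progress along the floor is then proportional to the step length, however weak that task is. The iteration does not use the values of $G_1$ and $G_2$.

### 3.3 Losses of Least Squares Type

Least squares losses are not Lipschitz, so they need a different condition. In this subsection, $L_i=G_i\ell_i$ with known weights $G_1\ge\dots\ge G_K>0$. Let $W=G_1/G_K$.

**Theorem 3.** *Let each $\ell_i$ be convex, twice continuously differentiable and bounded below. Suppose that for each $j$ there is an orthogonal projector $\Pi_j$, unknown to the method, such that*

$$\kappa^{-1}\Pi_j\preceq\sum_{i\le j}\nabla^2\ell_i(\theta)\preceq\Pi_j\qquad\text{for all }\theta.$$

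*For any $\Lambda\ge2$, a deterministic task-gradient method reduces $L_0-\min L_0$ by the factor $\Lambda$ in $O(K\kappa^2\log(4KW)\log\Lambda)$ queries.*

The proof is in Appendix A.3.

**Remark.** Deterministic methods that see only the sum need $\Omega(\sqrt W\log\Lambda)$ queries on quadratics with spectrum in $[1,W]$, for large $W$, $\Lambda$ and dimension [20, 24]. Grouping the eigenvalues into dyadic bands writes any such quadratic as a sum of $O(\log W)$ tasks that satisfy Theorem 3 with $\kappa=2$. So on this class, too, task gradients replace a polynomial dependence by a polylogarithmic one. For tasks on orthogonal subspaces, this type of gap is due to Kelner et al. [10]. Theorem 3 allows the tasks to overlap and conflict.

## 4 Related Work

**MTL Optimization.** MGDA [3, 4], PCGrad [2] and CAGrad [1] build an update from the task gradients; [7] gives a recent unified treatment. Yu et al. [2] give conditions under which one PCGrad step improves on one gradient step. Efroni et al. [8] show that adaptive weights can improve the rate when the objectives share a minimizer. In that setting, [9] shows that Polyak's method with equal weights loses a factor $\sqrt K$ on the worst task. These comparisons are with particular algorithms, whereas ours is with all randomized scalarized methods.

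**Separate Access to Components.** Gradient sliding [11] reduces the number of calls to one summand of a composite objective. The closest work to ours is that of Kelner et al. [10], on smooth components that act on orthogonal subspaces and have condition numbers $\kappa_i$. Up to logarithms, deterministic methods that see the sum need $\prod_i\sqrt{\kappa_i}$ queries, while $\sum_i\sqrt{\kappa_i}$ suffice with separate access. For a fixed number of well-conditioned components, that gap is polylogarithmic. Ours is exponential with two tasks.

Cole et al. [13] obtain a logarithmic dependence on the cost vector for explicitly given linear programs. Bobrovnikova and Vavasis [23] study iterative methods for least squares with widely varying weights.

**Techniques.** Optimizing over targets is a form of resource-directive decomposition [16], and [17] combines outer cutting planes with an inner first-order method. We also use restarted subgradient steps [15], the randomized finite differences of Lee, Sidford and Vempala [18], and the geometric steps of Shor and Goffin [14]. The proof of Theorem 2 uses the classical exact penalty argument.

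The lower bound builds on the Nemirovski–Yudin function [20], random hidden directions [21] and local smoothing [22]. Its new ingredient is a splitting of such a function into two regular tasks, whose helpful parts either cancel in the sum or are inactive at every query.

## 5 Comparison with Scalarization

We now address two questions.

**Question (1)** Could a better scalarized method match Theorems 1 and 2? (No.)

**Question (2)** Do the standard gradient manipulation rules match Theorem 1? (No.)

### 5.1 A Lower Bound for Scalarized Methods

**Theorem 4.** *Fix an integer $T\ge0$ and numbers $G,R>0$ and $\rho\ge0$. Consider two tasks in either of these settings:*

- ***(a) Domination.*** *$G_1/G_2=600\sqrt{T+1}$ and $w=(\frac12,\frac12)$.*
- ***(b) Equal scales.*** *$G_1=G_2$ and $w$ is any fixed probability vector.*

*There are a dimension $m$ and a distribution over $(300,\rho)$-regular pairs of tasks on $\mathbb R^m$, with parameters $G$ and $R$, that have the following property. For every randomized scalarized method with weights $w$ and $T$ queries, the output $\hat\theta$ satisfies*

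$$L_0(\hat\theta)-\min L_0>\frac{GR}{40000\sqrt{T+1}} \tag{5}$$

*with probability at least $9/10$.*

*If $\rho>0$, the losses have Lipschitz gradients and $m$ is polynomial in $T$ and $R/\rho$. If $\rho=0$, then $m$ is exponential in $T$.*

The proof is in Appendix B. The subgradient method on $L_0$ has error $O(GR/\sqrt T)$ without any regularity, so (5) is tight.

On $(300,\rho)$-regular pairs, the average gradient therefore has query complexity $\Theta((GR/\varepsilon)^2)$. When $\rho$ is zero or as small as Theorem 1 requires, task gradients reduce this to $O(\log^2(GR/\varepsilon))$. On the instances in (a), CAGrad needs only $O(\log(GR/\varepsilon))$ iterations, provided that $\rho\le\varepsilon/(2G)$.

**Remark.** The weights must be fixed before the instance is chosen. A method that changes them freely can recover all the task gradients of smooth losses in $K$ queries.

### 5.2 Gradient Manipulation at Equal Scales

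**Corollary 5.** *Take any instance from Theorem 4(b) with uniform $w$ and $\rho>0$. After $T$ steps from $\theta_0$, the iterates of CAGrad, MGDA and PCGrad all satisfy (5), for any step sizes and any radius $c$.*

The proof is in Appendix B.5. Along the trajectory, the two gradients have equal norms and opposite components in the one useful direction. All three rules cancel these components. Target Search keeps them, because it tries targets that favor one task over the other.

## 6 Conclusion

For convex Lipschitz tasks with a constant Hoffman bound, task gradients reduce the worst-case cost of minimizing the average of a fixed number of losses from quadratic to polylogarithmic in the inverse accuracy. CAGrad attains such a speedup when one of two tasks dominates, and Target Search attains it for all scales.

These are worst-case results with exact losses and gradients, and they make no claim about generalization in deep networks. We do not know whether the factor $K^2$ or the second logarithm in Theorem 1 is necessary.

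## References

[1] B. Liu, X. Liu, X. Jin, P. Stone, Q. Liu. Conflict-averse gradient descent for multi-task learning. NeurIPS, 2021.

[2] T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, C. Finn. Gradient surgery for multi-task learning. NeurIPS, 2020.

[3] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Mathématique, 2012.

[4] O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. NeurIPS, 2018.

[5] V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.

[6] D. Xin et al. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.

[7] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

[8] Y. Efroni et al. Aligned multi objective optimization. arXiv:2502.14096.

[9] Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811.

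[10] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. COLT, 2022.

[11] G. Lan. Gradient sliding for composite optimization. Math. Programming, 2016.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.

[13] R. Cole, C. Hertrich, Y. Tao, L. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[14] J.-L. Goffin. On convergence rates of subgradient optimization methods. Math. Programming, 1977.

[15] T. Yang, Q. Lin. RSG: beating subgradient method without smoothness and strong convexity. JMLR, 2018.

[16] A. Geoffrion. Primal resource-directive approaches for optimizing nonlinear decomposable systems. Operations Research, 1970.

[17] E. Gladin, M. Alkousa, A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. Autom. Remote Control, 2021.

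[18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[19] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. Preprint, 2017.

[22] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[23] E. Bobrovnikova, S. Vavasis. Accurate solution of weighted least squares by iterative methods. SIAM J. Matrix Anal. Appl., 2001.

[24] A. Nemirovski. Information-based complexity of linear operator equations. J. Complexity, 1992.

## A Algorithm Details

### A.1 Target Search: Proof of Theorem 1

**Accuracy of Fit.** Every target passed to Fit lies within $R+r+\lambda\le2R$ of $\ell(\theta_0)$ in $\|\cdot\|_\infty$. Thus $M_b(\theta_0)\le2R$. Let $\mu=\inf M_b\ge0$. We show that Fit maintains the invariant $M_b(\theta)\le\mu+\Gamma$, which holds initially.

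For any $\mu'>\mu$, the set $S(b+\mu'\mathbf 1)$ is nonempty. By (1), there is a point $\theta'$ with $\|\theta'-\theta\|\le\kappa\Gamma$ and $M_b(\theta')\le\mu'+\rho$. Since $M_b$ is convex and 1-Lipschitz, $n$ subgradient steps of size $\alpha$ query a point with value at most

$$M_b(\theta')+\frac{\|\theta'-\theta\|^2}{2\alpha n}+\frac\alpha2 .$$

With $\alpha=\Gamma/4$ and $n\ge16\kappa^2$, this is at most $\mu'+\rho+\Gamma/4$. Let $\mu'\downarrow\mu$ and use $\rho\le\delta/4<\Gamma/4$. The new value is at most $\mu+\Gamma/2$, as required.

Consequently $h(b)\le\tilde h(b)\le h(b)+\delta$. Each call makes $\lceil16\kappa^2\rceil\lceil\log_2(2R/\delta)\rceil$ queries, and there are $J(K+1)$ calls. This gives the query bound.

**Accuracy of the cuts.** The function $h$ is convex, because $M_b(\theta)$ is jointly convex in $(b,\theta)$. It is 2-Lipschitz for $\|\cdot\|_\infty$. Thus $\nabla h(b_k)$ exists almost surely and has 1-norm at most 2. By convexity, almost surely

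$$0\le\frac{h(b_k+\lambda e_j)-h(b_k)}\lambda-\partial_jh(b_k)\le\partial_jh(b_k+\lambda e_j)-\partial_jh(b_k).$$

Condition on the past, and integrate the right side over the $j$-th coordinate of $b_k$. The integral is a difference of two increments of $h$ over intervals of length $\lambda$. So the right side has mean at most $4\lambda/(2r)$.

Replacing $h$ by $\tilde h$ changes the difference quotient by at most $\delta/\lambda=\lambda/r$. Therefore

$$\mathbb E\,\|s_k-\nabla h(b_k)\|_1\le\frac{3K\lambda}r=\frac pJ\cdot\frac{\nu}{8R}.$$

By Markov's inequality and a union bound, with probability at least $1-p$ we have $\|s_k-\nabla h(b_k)\|_1\le\nu/(8R)$ for all $k$. Assume this event.

A point $b$ removed in round $k$ satisfies $\langle s_k,b-\bar b_k\rangle\ge0$ and $\|b-\bar b_k\|_\infty\le2R$. Hence

$$h(b)\ge h(b_k)+\langle\nabla h(b_k),\bar b_k-b_k\rangle+\langle\nabla h(b_k)-s_k,b-\bar b_k\rangle\ge h(b_k)-\frac{3\nu}8. \tag{6}$$

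**Volume argument.** Let $b^*\in P_0$ be the value of $\ell$ at the assumed minimizer of $F$. Then $h(b^*)=\min F$. On the box

$$P^*=b^*+\frac\nu{16R}(P_0-b^*)\subseteq P_0$$

we have $h\le\min F+\nu/4$.

Grünbaum's theorem [19] says that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^J<e^{-J/3}\le(\nu/(16R))^K$, some point of $P^*$ is removed in some round $k$.

By (6), $h(b_k)\le\min F+5\nu/8$. By (4), the point returned by Fit$(b_k)$ satisfies $F\le h(b_k)+\delta\le\min F+\nu$. ∎

### A.2 CAGrad: Proof of Theorem 2

Multiplying both losses by a positive constant does not change the iterates. So assume $G_2=1$ and $G_1=W\ge2\kappa$. Let $S=S(\ell(\theta^*)+\rho\mathbf 1)$. This closed convex set contains $\theta^*$, and each of its points is $G\rho$-optimal.

**Lemma 6.** *Suppose that $\theta$ is not $\varepsilon$-optimal. Let $\theta_S$ be its projection onto $S$, let $D=\|\theta-\theta_S\|$, and let $u=(\theta-\theta_S)/D$. Every solution $d$ of (3) at $\theta$ is nonzero and satisfies $\langle d,u\rangle\ge\gamma\|d\|$.*

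*Proof.* Put $v_i=\ell_i(\theta)-\ell_i(\theta^*)$ and $\Delta=Wv_1+v_2$. Then $\Delta>2\varepsilon\ge2(W+1)\rho$. Regularity and convexity give

$$D\le\kappa\max\{v_1,v_2\},\qquad\langle2g_0,\theta-\theta_S\rangle\ge\Delta-(W+1)\rho\ge\Delta/2. \tag{7}$$

In particular $g_0\ne0$, so $d\ne0$. We claim that

$$Wv_1\le3\Delta\qquad\text{and}\qquad v_2\le2\Delta. \tag{8}$$

Let $b_2=\max\{\ell_2(\theta),\ell_2(\theta^*)\}$.

- Suppose $v_1\ge0$. The second bound is immediate. Apply (1) at $\theta$ with the target $(\ell_1(\theta^*),b_2)$. This gives a point within $\kappa v_1$ of $\theta$ at which $\ell_1\le\ell_1(\theta^*)+\rho$. Optimality of $\theta^*$ yields $0\le W\rho+v_2+\kappa v_1$. Therefore $Wv_1/2\le(W-\kappa)v_1\le\Delta+W\rho\le3\Delta/2$.

- Suppose $v_1<0$. The first bound is immediate. Apply (1) at $\theta^*$ with the target $(\ell_1(\theta),b_2)$. Optimality yields $0\le W(v_1+\rho)+\kappa|v_1|$, so $|v_1|\le2\rho$. Therefore $v_2\le\Delta+2W\rho\le2\Delta$.

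This proves (8). We now distinguish three cases.

*Case 1: $v_1\ge v_2$.* Here $D\le3\kappa\Delta/W$ and $\|2g_0\|\le3W/2$. By (7), $\langle g_0,u\rangle\ge\|g_0\|/(9\kappa)$.

*Case 2: $v_2>v_1$ and $\|g_1\|\le2$.* Here $D\le2\kappa\Delta$ and $\|2g_0\|\le3$. By (7), $\langle g_0,u\rangle\ge\|g_0\|/(12\kappa)$.

In both cases, the constraint in (3) gives $\langle d,u\rangle\ge\big(\frac1{12\kappa}-c\big)\|g_0\|\ge c\|g_0\|$.

*Case 3: $v_2>v_1$ and $\|g_1\|>2$.* Here $v_2\ge\Delta/(W+1)>2\rho$, so

$$\langle g_2,\theta-\theta_S\rangle\ge v_2-\rho\ge\frac{v_2}2\ge\frac D{2\kappa}.$$

Thus $0<\|g_2\|\le1$. The vector $d'=g_0+c\|g_0\|\,g_2/\|g_2\|$ is the unique maximizer of $\langle g_2,\cdot\rangle$ over the ball in (3). Using $\|g_1+g_2\|\,\|g_1-g_2\|\le\|g_1\|^2+\|g_2\|^2$, we find

$$2\langle g_1-g_2,d'\rangle\ge(1-c)\|g_1\|^2-(1+c)\|g_2\|^2\ge0.$$

So task 2 attains the minimum in (3) at $d'$, and hence $d=d'$. Since $\langle g_0,u\rangle\ge0$, we obtain $\langle d,u\rangle\ge c\|g_0\|/(2\kappa)$.

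In all three cases, the lemma follows from $\|d\|\le\frac32\|g_0\|$. ∎

To prove the theorem, let $D_t=\operatorname{dist}(\theta_t,S)$ and $r_t=R(1-\gamma^2)^{t/2}$. Then $D_0\le r_0$. If $D_t\le r_t$ and $\theta_t$ is not $\varepsilon$-optimal, Lemma 6 gives

$$D_{t+1}^2\le D_t^2-2\gamma^2r_tD_t+\gamma^2r_t^2\le\max\{\gamma^2,1-\gamma^2\}\,r_t^2=r_{t+1}^2.$$

The second inequality holds because the expression is convex in $D_t\in[0,r_t]$.

At the index stated in the theorem, $r_t\le\varepsilon/(2G)$. If no earlier iterate is $\varepsilon$-optimal, then $L_0(\theta_t)-L_0(\theta^*)\le G\rho+GD_t\le\varepsilon$. ∎

### A.3 Losses of Least Squares Type: Proof of Theorem 3

Let $\Phi_j=\sum_{i\le j}\ell_i$. The Hessians of $\Phi_j$ increase with $j$, so the ranges of $\Pi_j$ are nested. Along $\ker\Pi_j$, the function $\Phi_j$ is affine and bounded below, hence constant. Thus $\nabla\Phi_j(v)=\nabla\Phi_j(\Pi_jv)$ lies in the range of $\Pi_j$.

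Given a vector $v$, start at $y=0$ and iterate

$$y\leftarrow y-\nabla\Phi_j(y)+\nabla\Phi_j(v).$$

The iterates stay in the range of $\Pi_j$, and each step multiplies their distance to $\Pi_jv$ by at most $1-1/\kappa$. After $\lceil\kappa\ln(4KW)\rceil$ steps we obtain $y_j$ with $\|y_j-\Pi_jv\|\le\|v\|/(4KW)$.

Put $G_{K+1}=0$, $\Pi_0=0$ and $y_0=0$. Define

$$\Phi=KL_0=\sum_j(G_j-G_{j+1})\Phi_j,\qquad B=\sum_jG_j(\Pi_j-\Pi_{j-1}).$$

Then $\kappa^{-1}B\preceq\nabla^2\Phi\preceq B$. We may work in the range of $\Pi_K$, where $B^{-1}=\sum_jG_j^{-1}(\Pi_j-\Pi_{j-1})$.

At the current point $\theta$, take $v=\nabla\Phi(\theta)$ and $d=\sum_jG_j^{-1}(y_j-y_{j-1})$. The error $e=d-B^{-1}v$ satisfies $\|e\|\le\|v\|/(2G_1)$. Since $B\preceq G_1I$, this gives $\|e\|_B\le\frac12\|v\|_{B^{-1}}$. Therefore

$$\Phi(\theta-d)\le\Phi(\theta)-\tfrac12\|v\|_{B^{-1}}^2+\tfrac12\|e\|_B^2\le\Phi(\theta)-\tfrac38\|v\|_{B^{-1}}^2 .$$

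Strong convexity gives $\Phi(\theta)-\min\Phi\le\frac\kappa2\|v\|_{B^{-1}}^2$. So each update $\theta\leftarrow\theta-d$ multiplies the gap by at most $1-3/(4\kappa)$, and costs $O(K\kappa\log(4KW))$ queries. ∎

## B Lower Bound Details

Replacing each $L_i(\theta)$ by $\alpha L_i(\alpha'\theta)$ with $\alpha,\alpha'>0$ preserves $\kappa$, $\rho/R$ and the normalized accuracy. It therefore suffices to construct instances with $\theta_0=0$, $R=4$ and $G_1=4$. In setting (b), we assume $w_1\ge w_2$ without loss of generality.

### B.1 Construction

Let $n=T+1$ and $\eta=1/(600\sqrt n)$. Choose a margin $\tau$, shifts $a_1,\dots,a_n$ and offsets $\sigma_0,\dots,\sigma_n$ as follows:

| | $\tau$ | $a_j$ | $\sigma_t$ |
|---|---|---|---|
| $\rho>0$ | $\min\{\rho,\eta/40\}/(n+5)$ | $0$ | $(n+4-t)\tau$ |
| $\rho=0$ | $\eta\,4^{-n-1}$ | $\eta\,4^{-j}$ | $0$ |

Split $\mathbb R^m$ into $n+1$ orthogonal blocks of dimension $k=\lceil30n^2(176/\tau)^2\rceil$. Draw independent uniformly random unit vectors $u_0,\dots,u_n$, one in each block. Write

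$$z=\langle u_0,\theta\rangle,\qquad y_j=\langle u_j,\theta\rangle+a_j\quad(1\le j\le n).$$

Define the convex functions

$$A_0=3\|\theta\|-9,\qquad A_t=y_t+\|(y_1,\dots,y_t)_+\|\quad(1\le t\le n),\qquad A=\max_{0\le t\le n}A_t,$$

and the convex sets

$$E=\{A+\eta z\le0\},\qquad C=E\cap\{0\le z\le1\}.$$

Every point of $C$ has norm at most 3.

Let $o=-\sum_ja_ju_j$ and $\xi=u_0-\eta\sum_{j\ge1}u_j$. Then $\|o\|<0.001$ and $\|\xi\|<1.001$. Direct substitution shows that $o$ and $\theta^\circ=o+\xi$ lie in $C$. It also shows that $o+2\xi$ and $o-u_0$ lie in $E$. These four points have $z=0,1,2,-1$, respectively.

Put $\eta'=\eta-(w_1-w_2)/10$, so that $\eta'=\eta$ in setting (a). Define

$$f=\max\Big\{A+\eta'z,\ \tfrac14\operatorname{dist}(\theta,C)\Big\},\qquad q=\max\Big\{1-z+2(\|\theta\|-2)_+,\ \tfrac14\|\theta-\theta^\circ\|\Big\}.$$

Both functions are convex, nonnegative and 3.1-Lipschitz. Since $\eta'\le\eta$, we have $f=0$ on $C$. Also $q(\theta^\circ)=0$.

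The *base tasks* are:

- **(a)** $L_1=f$ and $L_2=\eta q$, with $G_1=4$ and $G_2=4\eta$.
- **(b)** $L_1=f-\eta z+z/10$ and $L_2=f-\eta z-z/10$, with $G_1=G_2=4$.

Let $V_t=\max_{0\le s\le t}(A_s+\sigma_s)$. The *final tasks* are obtained by replacing $f$ with

$$f^\sigma=\max\Big\{V_n+\eta'z,\ \tfrac14\operatorname{dist}(\theta,C)\Big\}$$

and then, if $\rho>0$, averaging each loss over a ball of radius $\tau/32$.

If $\rho=0$, the final tasks equal the base tasks. If $\rho>0$, averaging preserves convexity and the Lipschitz constants, and makes $\nabla L_i$ Lipschitz with constant $32mG_i/\tau$. By Jensen's inequality it cannot decrease a loss. Since $f\le f^\sigma\le f+\sigma_0$, in both cases

$$0\le\ell_i^{\rm final}-\ell_i^{\rm base}\le\min\{\rho,\eta/40\}. \tag{9}$$

### B.2 Regularity

**Lemma 7.** *The base tasks are $(300,0)$-regular. Hence, by (2) and (9), the final tasks are $(300,\rho)$-regular.*

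*Proof.* Suppose $S(b)\ne\emptyset$, and let $v=M_b(\theta)$. We construct a path of length at most $300v$ from $\theta$ to $S(b)$. By convexity, moving a distance $s\le\operatorname{dist}(\theta,C)$ toward the projection onto $C$ lowers $f$ by at least $s/4$. The same holds for $q$ when moving toward $\theta^\circ$.

*Setting (a).* Here $b\ge0$. Moving at most $16v$ toward $C$ achieves $\ell_1\le b_1$, and then $\ell_2\le b_2+17v$. Moving at most $16\cdot17v$ toward $\theta^\circ$ achieves $\ell_2\le b_2$. This second move preserves $\ell_1\le b_1$, because $\ell_1(\theta^\circ)=0$. The total length is at most $288v$.

*Setting (b).* The linear terms have slope at most $1/10+\eta\le1/8$. So moving toward $C$ lowers both $\ell_i$ at rate at least $1/32$. In particular, $S(b)\cap C\ne\emptyset$. After moving at most $32v$ from $\theta$, we reach either $S(b)$ or a point of $C$ with $M_b\le v$.

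On $C$, each $\ell_i$ is a linear function of $z$ alone, with absolute slope at least $(1/10-\eta)/4>1/41$. The values $z\in[0,1]$ that meet both targets therefore form a nonempty interval within $41v$ of the current value.

To increase $z$, move toward $o+2\xi$. To decrease it, move toward $o-u_0$. Either segment lies in $E$, has length at most 6, and changes $z$ by at least 1. We thus reach the interval within distance $6\cdot41v$, without leaving $C$. The total length is at most $278v$. ∎

### B.3 What a Query Reveals

For $1\le t\le n$, let $Q_t$ be the orthogonal projector onto $\operatorname{span}(u_0,u_t,\dots,u_n)$.

**Lemma 8.** *If $\|Q_t\theta\|\le\tau/8$ or $\|\theta\|\ge10$, then*

$$f^\sigma(\theta)=V_t(\theta)+\eta'z,\qquad q(\theta)=1-z+2(\|\theta\|-2)_+. \tag{10}$$

*Proof.* First suppose $\|\theta\|\ge10$. For $s\ge1$ we have $A_s\le2\|\theta\|+1\le A_0$ and $\sigma_s\le\sigma_0$. Also

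$$\tfrac14\operatorname{dist}(\theta,C)\le\tfrac14(\|\theta\|+1)\le A_0+\eta'z.$$

This proves the first identity. The first branch of $q$ is at least $\|\theta\|-3\ge(\|\theta\|+1.01)/4$, which proves the second.

Now suppose $\|Q_t\theta\|\le\tau/8$. Then $|z|\le1/8$. The first branch of $q$ is at least $7/8+2(\|\theta\|-2)_+\ge(\|\theta\|+1.01)/4$, which proves the second identity.

For the first identity, evaluate all functions at $\bar\theta=\theta-Q_t\theta$. There $z=0$ and $y_j=a_j$ for $j\ge t$. We claim that at this point

$$A_s+\sigma_s\le V_t-\tau\quad(s>t),\qquad\tfrac14\operatorname{dist}(\bar\theta,C)\le V_t-\tau. \tag{11}$$

If $\rho>0$, the first inequality holds because $A_s=A_t$ and $\sigma_s\le\sigma_t-\tau$. If $\rho=0$, it holds because

$$A_s-A_t\le a_s-a_t+\sum_{j>t}a_j\le\Big(\frac14-1+\frac13\Big)a_t\le-\tau.$$

For the second inequality, note that $\|y_+\|\le A_t\le V_t$ and $\|\bar\theta\|\le3+V_t/3$. Set the positive coordinates $y_j$ to zero. This moves the point by at most $V_t$, so the new point has norm at most $3+4V_t/3$.

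If that norm exceeds 3, move toward $o$ until it equals 3. The norm falls at an average rate of at least $8/9$, so this takes distance at most $3V_t/2$. The resulting point has $y\le0$, $z=0$ and norm at most 3, so it lies in $C$.

Therefore $\frac14\operatorname{dist}(\bar\theta,C)\le\frac58V_t$. Since $V_t\ge a_t+\sigma_t\ge4\tau$, this proves (11).

Every branch of $f^\sigma$ is 4-Lipschitz, and $\|\theta-\bar\theta\|\le\tau/8$. So (11) implies that $V_t+\eta'z$ still attains the maximum at $\theta$. ∎

### B.4 Proof of Theorem 4

**Points with a large gap.** For the base tasks, $L_0(\theta^\circ)$ equals $0$ in setting (a) and $-\eta$ in setting (b).

- If $|z|\le1/4$, then $L_0(\theta)\ge3\eta/8$ in (a), and $L_0(\theta)\ge-\eta/4$ in (b).
- If $\|\theta\|\ge4$, then $f\ge(\|\theta\|-3)/4$ gives $L_0(\theta)\ge1/8$ in both settings.

By (9), passing to the final tasks raises $L_0$ by an amount between $0$ and $\eta/10$. Hence the final $L_0$ has a minimizer of norm at most $4=R$. Since $GR\le16$, we also have

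$$|z|\le\tfrac14\ \text{ or }\ \|\theta\|\ge4\quad\Longrightarrow\quad L_0(\theta)-\min L_0>\frac\eta4>\frac{GR}{40000\sqrt n}. \tag{12}$$

**An ideal run.** Run the method against a modified oracle. At query $t$, this oracle builds the tasks from the right sides of (10), and averages them as before if $\rho>0$. Let $\theta_1,\dots,\theta_T$ be the queries, and let $\theta_n$ be the output.

Each modified loss is a function determined by $u_1,\dots,u_t$, plus a multiple of $z$. Averaging preserves this form. In the weighted sum, the coefficient of $z$ is

$$\tfrac12(\eta-\eta)=0\ \text{ in (a)},\qquad\eta'-\eta+\frac{w_1-w_2}{10}=0\ \text{ in (b)}.$$

So $u_0$ affects the replies only through the loss values. Consequently, $\theta_t$ is determined by the random seed, the vectors $u_1,\dots,u_{t-1}$, and the numbers $\langle u_0,\theta_s\rangle$ for $s<t$.

Let $x_t=\theta_t/\|\theta_t\|$, with $x_t=0$ if $\theta_t=0$. For $j\ge t$, the vector $u_j$ is independent of $x_t$, so $\mathbb E\langle u_j,x_t\rangle^2\le1/k$.

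To treat $u_0$, fix the seed and $u_1,\dots,u_n$. Apply Gram–Schmidt to the components of $\theta_1,\dots,\theta_n$ in the block of $u_0$. When a component adds no new direction, choose a new direction by a fixed rule. This gives orthonormal vectors $e_1,\dots,e_n$, where $e_s$ is determined by the numbers $\langle u_0,e_i\rangle$ for $i<s$.

Conditional on those numbers, the rest of $u_0$ is uniform on a sphere of radius at most 1 in a space of dimension $k-s+1$. Thus $\mathbb E\langle u_0,e_s\rangle^2\le2/k$, and

$$\mathbb E\langle u_0,x_t\rangle^2\le\sum_{s\le t}\mathbb E\langle u_0,e_s\rangle^2\le\frac{2n}k.$$

Altogether, $\mathbb E\sum_{t\le n}\|Q_tx_t\|^2\le3n^2/k$. By Markov's inequality and the choice of $k$, with probability at least $9/10$ we have $\|Q_tx_t\|\le\tau/176$ for every $t\le n$. On this event,

$$\|Q_t\theta_t\|\le\tau/16\quad\text{or}\quad\|\theta_t\|\ge11\qquad\text{for every }t\le n. \tag{13}$$

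**The true run.** Under (13), Lemma 8 applies throughout the ball of radius $\tau/16$ around $\theta_t$. The final tasks and the modified tasks therefore agree in a neighborhood of $\theta_t$, even after averaging. They have the same values and subdifferentials there. By induction on $t$, the true run coincides with the ideal run.

Finally, (13) with $t=n$ shows that the output satisfies the hypothesis of (12). This proves (5). The claims about the dimension follow from $m=(n+1)k$. ∎

### B.5 Proof of Corollary 5

We show by induction that the iterate after $t\le T$ steps lies in $U_t=\operatorname{span}(u_1,\dots,u_t)$. This holds for $t=0$.

Let $\theta\in U_{t-1}$, so that $Q_t\theta=0$. By Lemma 8 and $\eta'=\eta$,

$$g_1=\nabla\bar V_t(\theta)+u_0/10,\qquad g_2=\nabla\bar V_t(\theta)-u_0/10,$$

where $\bar V_t$ is the ball average of $V_t$. The function $\bar V_t$ is invariant under orthogonal maps that fix $U_t$ pointwise. Hence $g_0=\nabla\bar V_t(\theta)\in U_t$, and $\|g_1\|=\|g_2\|$.

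For two gradients of equal norm, each of the three rules returns a multiple of $g_0$:

- MGDA takes the point of least norm on the segment $[g_1,g_2]$, which is $g_0$.
- PCGrad averages $g_1-\beta g_2$ and $g_2-\beta g_1$, where $\beta=\min\{0,\langle g_1,g_2\rangle\}/\|g_1\|^2$. This gives $(1-\beta)g_0$.
- For CAGrad, every feasible $d$ has $\min_i\langle g_i,d\rangle\le\langle g_0,d\rangle\le(1+c)\|g_0\|^2$. Equality holds throughout exactly when $d=(1+c)g_0$.

The next iterate therefore lies in $U_t$. In particular, $z=0$ after $T$ steps, and (12) gives (5). ∎
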